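# An isoperimetric inequality for local Dvoretzky–Kiefer–Wolfowitz bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local DKW band controls the empirical distribution function on a window of quantile levels only. We ask which windows of a given total length have the smallest one-sided deviation. For unions of cells of length $1/n$, with the deviation rounded up to a multiple of $1/n$, we prove three exact comparisons at every sample size $n$. Intervals minimize the expected deviation, wherever they are placed. The expected excess over any threshold is minimized by a union of two tails. Among windows below the median, that of the conditional value at risk is optimal for every nondecreasing convex loss. It follows that tail windows minimize the radius averaged over the levels below any $\delta$, among all closed windows and up to $2/n$. In the Brownian limit the two tails can be taken equal, and they are also optimal at each fixed level $\delta\le 0.022$.

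## 1. Introduction

Let $U$ be the cumulative distribution function (CDF) of the uniform law on $[0,1]$, and $U_n$ the empirical CDF of $n$ independent draws from it. Through the quantile transform, a bound on $U-U_n$ gives a confidence band for any CDF. Smirnov (1944) found the law of the one-sided supremum over $[0,1]$. Dvoretzky, Kiefer and Wolfowitz (1956) deduced a sub-Gaussian tail, and Massart (1990) obtained its sharp constant.

Often only some quantile levels matter. Maillard (2021) gives exact deviation probabilities on an interval $[\alpha,\beta]$, inverts them into confidence radii, and applies these to the conditional value at risk (CVaR). An earlier computation for the truncated statistic is due to Epanechnikov (1973). Variance-dependent upper bounds were obtained by Bartl and Mendelson (2023), by Blanchard and Voráček (2023), and with the Kullback–Leibler exponent by Reeve (2024).

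**Choosing the window.** In these works the window is given, and Maillard's plots show that the radius depends strongly on it. This raises an isoperimetric question: *among all sets of quantile levels of total length $h$, which is the cheapest to cover?*

Two effects compete. Splitting a window lets it occupy levels of small variance, but gives the empirical process more separate opportunities to deviate. Upper bounds cannot order the true probabilities, and the interval formulas do not cover disconnected windows. To our knowledge the question has not been studied.

The closest comparison result is the Sudakov–Fernique inequality with non-zero means (Vitale, 2000). It gives the Brownian limit of Theorem 3 below, but it requires Gaussian processes and a contraction between the index sets. Rearrangement inequalities such as that of Peres and Sousi (2012) act on space, whereas we rearrange time.

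**Outline and contribution.** Section 2 states the main results. Theorem 1 solves the problem for the mean, and Theorem 2 for the excess over any threshold. Section 3 treats the CVaR window and the radii of arbitrary closed windows. Section 4 identifies the optimal window in the Brownian limit. It also shows that no comparison can hold at all fixed levels, which is why our finite-sample statements average over levels. The main proofs are in Appendix A.

## 2. Comparison of local CDF deviations

A *window* is a closed set $S\subset[0,1]$ of Lebesgue measure $|S|>0$. Extending Maillard's notation, let
$$M_S=\sup_{u\in S}\big(U(u)-U_n(u)\big),\qquad \tilde\delta_S(n,\epsilon)=\mathbb P(M_S>\epsilon),\qquad \tilde\epsilon_S(n,\delta)=\inf\{\epsilon\in\mathbb R:\tilde\delta_S(n,\epsilon)\le\delta\}.$$
Results for $U_n-U$ follow by the reflection $u\mapsto1-u$.

A *tail window* has the form $[0,\alpha]\cup[1-\beta,1]$, with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. A *grid window* is a union of cells $[j/n,(j+1)/n]$ indexed by a set $K\subset\{0,\dots,n-1\}$. We count the deviation in whole observations, by setting $D_S=\lceil nM_S\rceil$.

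Let $Y(t)=t-nU_n(t/n)$. The supremum of $Y$ on $[j,j+1]$ lies in $(Y(j),Y(j)+1]$, so for a grid window
$$D_S=1+\max_{j\in K}Y(j).\tag{1}$$

**Theorem 1 (Isoperimetry of the mean).** *For every grid window $S$ with $k$ cells,*
$$\mathbb E[D_S]\ \ge\ \sum_{j=0}^{k-1}\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j+1}.$$
*Equality holds whenever $S$ is an interval or a tail window.*

Thus an interval around the median costs exactly as much, on average, as an extreme interval of the same length. Position starts to matter when only large deviations are charged.

**Theorem 2 (Optimality of tail windows).** *For every $n$, every grid window $S$ and every integer $x$, there is a tail grid window $T$ with $|T|=|S|$ such that $\mathbb E(D_T-x)_+\le\mathbb E(D_S-x)_+$. Equivalently,*
$$\sum_{y\ge x}\tilde\delta_T(n,y/n)\ \le\ \sum_{y\ge x}\tilde\delta_S(n,y/n),$$
*where the sums are over integers.*

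The division of length between the two tails may depend on $x$. Of the $\binom nk$ windows with $k$ cells, at most $k+1$ therefore need to be compared.

**Sketch of proof.** We view $Y$ as a process on a circle. A window stays below a level when each of its cells lies in an excursion below that level. The weights of these excursions are log-convex in their lengths, so it pays to gather all the cells into one excursion. This proves Theorem 1.

For Theorem 2, we cut the path near the threshold so that the remaining part is again an empirical bridge. Applying the circle inequality to this part bounds the saving due to the omitted cells by a sum over pairs of omitted cells. A likelihood ratio argument then shows that every pair gains by sliding towards one common centre.

**Remark (Other families of events).** Let $(A_j)_{j\in K}$ be any events in a probability space, with $P(A_j)=j/n$, and let $P_n$ be the empirical measure. Then $1+n\max_j(P-P_n)(A_j)$ is stochastically larger than $D_S$, so both lower bounds apply to it.

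This is the usual comonotone comparison (Tchen, 1980). Given $n-1$ of the indicator vectors, the event that the maximum is at most $y$ is either impossible or requires the last vector to equal $1$ on some $J\subset K$. Nested events maximize this probability, and we replace the vectors one at a time.

## 3. Application to the CVaR and to arbitrary windows

A lower confidence bound on the CVaR of a reward at risk level $\alpha$ uses the deviation $M_{[0,\alpha]}$. Below the median, this window is optimal for all thresholds at once.

**Theorem 3 (Optimality of the CVaR window).** *Let $S\subset[0,\lceil n/2\rceil/n]$ be a grid window of length $\alpha$. For every nondecreasing convex $f$,*
$$\mathbb E f(D_{[0,\alpha]})\le\mathbb E f(D_S).$$

To state the results in terms of confidence bands, define the *averaged radius*
$$\bar\epsilon_S(n,\delta)=\frac1\delta\int_0^\delta\tilde\epsilon_S(n,t)\,dt,\qquad \delta\in(0,1].$$
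It is a valid radius at level $\delta$, and it is the CVaR of the error $M_S$ itself.

**Corollary 4 (Averaged radii).** *For every $n$, every window $S$ and every $\delta\in(0,1]$, there is a tail window $T$ with $|T|=|S|$ and*
$$\bar\epsilon_T(n,\delta)\le\bar\epsilon_S(n,\delta)+\frac2n.$$
*If $S\subset[0,\frac12-\frac1n]$, one can take $T=[0,|S|]$.*

**Proof of Corollary 4.** Let $S'$ be the grid window indexed by $\lceil nu\rceil \bmod n$, for $u\in S$. Then $|S'|\ge|S|$. Since $Y(\lceil t\rceil)\le Y(t)+1$ and $Y(n)=Y(0)$, formula (1) gives $D_{S'}\le nM_S+2$.

Put $C(X)=\min_x\{x+\mathbb E(X-x)_+/\delta\}$, so that $\bar\epsilon_S(n,\delta)=C(M_S)$ (Rockafellar and Uryasev, 2002). For $X=D_{S'}$ the minimum is attained at an integer. Theorem 2 at that integer gives a tail window $T'$ with
$$nC(M_{T'})\le C(D_{T'})\le C(D_{S'})\le nC(M_S)+2.$$
Shrinking $T'$ to length $|S|$ can only decrease the left side. For the last claim, use Theorem 3 instead. ∎

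## 4. Large-sample inequalities

Let $B$ be a Brownian bridge, $B_S=\sup_{u\in S}B(u)$, and $T_h=[0,h/2]\cup[1-h/2,1]$.

**Theorem 5 (Symmetric tails).** *Let $S$ be a window of length $h$, and $q=\sup_{u\in S}u(1-u)$.*

1. *For every nondecreasing convex $f$, $\mathbb Ef(B_{T_h})\le\mathbb Ef(B_S)$.*
2. *For every $\lambda\ge2\sqrt q$, $\mathbb P(B_{T_h}\ge\lambda)\le\mathbb P(B_S\ge\lambda)$.*

Let $\Phi$ be the standard normal CDF. Since $\mathbb P(B_S\ge\lambda)\ge1-\Phi(\lambda/\sqrt q)$, the second part shows that $T_h$ has the smallest limiting radius at each fixed level $\delta\le1-\Phi(2)\approx0.0228$.

**Remark (Fixed levels).** Some restriction on $\delta$ is necessary. For $\delta>1/2$, a short enough interval around $1/2$ has a negative limiting radius, and no tail window does. We do not settle the levels between $1-\Phi(2)$ and $1/2$, nor the fixed-level problem at finite $n$.

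**Proof of Theorem 5.** Write $\bar t=1-t$. By the Markov property and time reversal, the first and last visits of $B$ to $\lambda>0$ have joint density
$$F_\lambda(s,t)=\frac{\lambda^2}{2\pi(s\bar t)^{3/2}(t-s)^{1/2}}\exp\Big(-\frac{\lambda^2(s+\bar t)}{2s\bar t}\Big),\qquad 0<s<t<1.$$
With $G=(0,1)\setminus S$, it follows that
$$\mathbb P(B_S\ge\lambda)\ge e^{-2\lambda^2}-\iint_{s<t,\ s,t\in G}F_\lambda,\tag{2}$$
with equality for tail windows.

*Balancing two tails.* Take $G=(\alpha,1-\beta)$ with $\alpha<\beta$. For fixed $\ell=s+\bar t>\alpha+\beta$, the variable $s$ ranges over $(\alpha,\ell-\beta)$. Shifting $G$ to the right removes points with $s\bar t=\alpha(\ell-\alpha)$ and adds points with the larger product $\beta(\ell-\beta)$. Suppose that an integrand is, for fixed $\ell$, a nondecreasing function of $s\bar t$ on the range involved. Then its integral does not decrease when $G$ is centred. The case $\alpha>\beta$ is symmetric.

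*Part 1.* It suffices to treat $f=(\cdot-\lambda)_+$. Apply Theorem 2 to the window $S'$ of the preceding proof, with $x=\lfloor\lambda\sqrt n\rfloor$. Shrink the resulting tails to total length $h$, and pass to a subsequence along which their lengths converge. Donsker's theorem, with uniform integrability from the DKW inequality, gives a tail window $T$ of length $h$ such that $\mathbb E(B_T-\lambda)_+\le\mathbb E(B_S-\lambda)_+$.

It remains to compare $T$ with $T_h$. Both suprema are nonnegative, so we may assume $\lambda\ge0$. We integrate (2) over the levels above $\lambda$ and use
$$\int_\lambda^\infty F_y(s,t)\,dy=\frac{1}{2\pi\ell^{3/2}(1-\ell)^{1/2}}\int_{\lambda\sqrt{\ell/(s\bar t)}}^\infty z^2e^{-z^2/2}\,dz.$$
This is nondecreasing in $s\bar t$, so balancing applies.

*Part 2.* Let $d\le1/2$ satisfy $d(1-d)=q$, so that $S\subset[0,d]\cup[1-d,1]$. For $s\le d$,
$$2\,\partial_s\log F_\lambda=\frac{\lambda^2}{s^2}-\frac3s+\frac1{t-s}\ \ge\ \frac1s+\frac1{1-s}-4\ \ge\ 0.$$
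Symmetrically, $F_\lambda$ is nonincreasing in $t$ for $t\ge1-d$. For fixed $\ell$, it increases with $s\bar t$ as long as $s\bar t/\ell\le\lambda^2/3$. This condition holds when $\min(s,\bar t)\le d$, since then $s\bar t/\ell\le q$.

Now move each $u\in G$ towards $1/2$ by the length of the part of $S$ between $u$ and $1/2$. This map carries Lebesgue measure on $G$ to Lebesgue measure on an interval $(\alpha,1-\beta)$ with $\alpha,\beta\le d$. All movement takes place in $[0,d]\cup[1-d,1]$.

If $s$ and $t$ lie on opposite sides of $1/2$, move them one at a time. Otherwise, move the outer point until their distance has its final value, and then translate both. By the monotonicity just proved, $F_\lambda(s,t)$ never decreases. Balancing and (2) complete the proof. ∎

## Appendix A. Proofs of the main results

Let $\pi_j(s)=e^{-s}s^j/j!$, and let $N$ be a Poisson process of rate one. We use the ballot theorem in the following form (Takács, 1967): for $z>0$ and integer $j\ge0$,
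$$\mathbb P\big(t-N(t)\text{ first reaches }z\text{ at time }z+j\big)=\frac{z}{z+j}\,\pi_j(z+j).\tag{3}$$

A *bridge of size $m$* is $t-N(t)$ conditioned on $N(m)=m$, viewed on the circle $\mathbb R/m\mathbb Z$. Its jumps are $m$ independent uniform points, so the law of its increments is invariant under rotation. The process $Y$ of Section 2 is a bridge of size $n$. In this appendix, cell $j$ means $[j,j+1)$.

### A.1 Level sets on the circle

Let $Y$ be a bridge of size $m$. For an integer $y$, put $V_y=\{t:Y(t)\ge y\}$. The path enters $V_y$ continuously, necessarily at an integer time, and leaves it by a jump. Hence, almost surely, $V_y$ is empty, or the whole circle, or a finite union of arcs $[u_i,t_i)$ with $u_i$ integer and $t_i$ non-integer. We call the intervals $[t_i,u_{i+1})$ its *gaps*.

On sets of the last kind, define the finite measure
$$\mu(\cdot)=\sum_{y\in\mathbb Z}\mathbb P(V_y\in\cdot).$$
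It is invariant under integer rotations.

Once $u_1$ is specified, the level must be $y=Y(u_1)$. Also $Y(t_i)=y-1+\{t_i\}$, where braces denote the fractional part. We rotate $u_1$ to $0$ and apply the Markov property. With respect to counting measure for the $u_i$ and Lebesgue measure for the $t_i$, the density of $\mu$ is then
$$\frac1{\pi_m(m)}\prod_ip(t_i-u_i)\,r(u_{i+1}-t_i).\tag{4}$$
Here $p$ is the density of the first time $t-N(t)$ is negative, and by (3),
$$r(j+\vartheta)=\frac{\vartheta}{j+\vartheta}\,\pi_j(j+\vartheta),\qquad j=0,1,\dots,\quad 0<\vartheta<1.$$

For each $\vartheta$, this sequence is log-convex in $j$. Indeed, after replacing $j!$ by $\Gamma(j+1)$, the second derivative of its logarithm is
$$\frac1{j+\vartheta}+\frac{1+\vartheta}{(j+\vartheta)^2}-\sum_{i\ge1}\frac1{(j+i)^2}.$$
This is positive, because the sum is at most $(j+1)^{-1}+(j+1)^{-2}$.

**Lemma 6 (Gathering cells).** *Let $K\subset\{1,\dots,m-1\}$ have $k\ge1$ elements. There are sets $A_j\subset\{1,\dots,m-1\}$, $j\in K$, each made of $k$ consecutive integers, such that for every event $E$ determined by $V\cap[0,1)$,*
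$$\mu(V\cap K=\emptyset,\ E)\le\frac1k\sum_{j\in K}\mu(V\cap A_j=\emptyset,\ E).$$

**Proof of Lemma 6.** For $j\in K$, let $\Psi_j$ be the permutation of cells that removes the other cells of $K$ and reinserts them directly after cell $j$. It fixes cell $0$ and sends $K$ to a set $A_j$ of consecutive integers.

If $V\cap K=\emptyset$, every cell of $K$ lies in a gap of $V$. Suppose that gap $i$ contains $s_i$ of them and has length $\ell_i+s_i$. Then $\sum_is_i=k$, and $\ell_i>0$ because gaps have non-integer length.

The set $\Psi_jV$ has the same arc lengths as $V$. Its gaps have lengths $\ell_i$, except that the gap containing cell $j$ has length $\ell_i+k$. Log-convexity and the arithmetic–geometric mean inequality give
$$\prod_i\frac{r(\ell_i+s_i)}{r(\ell_i)}\le\prod_i\Big(\frac{r(\ell_i+k)}{r(\ell_i)}\Big)^{s_i/k}\le\sum_i\frac{s_i}k\,\frac{r(\ell_i+k)}{r(\ell_i)}.$$
So the density (4) at $V$ is at most the average over $j\in K$ of its values at $\Psi_jV$.

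Each $\Psi_j$ is injective. It translates endpoints by integers, so it preserves the reference measure. It also preserves $E$, and $\Psi_jV$ avoids $A_j$. Integrating proves the lemma. ∎

By rotation invariance, every nonempty $K\subset\mathbb Z/m\mathbb Z$ with $k$ elements therefore satisfies
$$\mu(V\cap K=\emptyset)\le\mu(V\cap\{1,\dots,k\}=\emptyset),\tag{5}$$
with equality when $K$ is cyclically consecutive. For $k=m$ both sides vanish.

**Proof of Theorem 1.** Take $m=n$. Counting levels gives
$$\mathbb E\Big[\max_{0\le j<n}Y(j)-\max_{j\in K}Y(j)\Big]=\mu(V\cap K=\emptyset).$$
By (1) and (5), all cyclically consecutive sets minimize $\mathbb E[D_S]$. These correspond to the intervals and the tail windows.

The minimum is computed as in Kac (1954). Adding the point $j\ge1$ to $\{0,\dots,j-1\}$ raises the maximum by one if $j$ is a strict record time, and otherwise leaves it unchanged. By (3), the probability of a record is
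$$\frac{\mathbb E[Y(j)_+]}j=\Big(1-\frac jn\Big)\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j},$$
where the equality is de Moivre's formula for the mean deviation of a binomial variable. Summing over $j$, starting from $D_{[0,1/n]}=1$, gives the stated value. ∎

### A.2 One constraint at a non-integer time

Let $u,v$ be integers with $d=v-u\in\{0,\dots,m-1\}$, and let $\eta\in(0,1)$. For $[v+\eta,u+m)$ to be a gap, the path must have $d$ jumps in $(u,v+\eta)$, jump at $v+\eta$, and first return to the level at time $u+m$. The $\mu$-density in $\eta$ of this event is
$$f_d(\eta)=\frac{\pi_d(d+\eta)\,r(m-d-\eta)}{\pi_m(m)}\ \propto\ (d+\eta)^d(1-\eta)(m-d-\eta)^{m-d-2}.\tag{6}$$
Given the event, the $d$ jumps are independent and uniform on $(u,v+\eta)$. For $d\le m-2$, the function $f_d$ is nonincreasing, since $d/(d+\eta)\le1/(1-\eta)$.

**Lemma 7 (Best position).** *Let $\theta\in(0,1)$, and let $K\subset\{1,\dots,m-1\}$ have $k$ elements. Then*
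$$\mu(V\cap K=\emptyset,\ \theta\notin V)\le\mu(V\cap\{1,\dots,k\}=\emptyset,\ \theta\notin V).$$

**Proof of Lemma 7.** The case $k=0$ is trivial. Otherwise, by Lemma 6, we may assume that $K$ is consecutive. Rotate so that its complement is $\{1,\dots,g\}$, where $g=m-k$. The point $\theta$ becomes $i+\theta$ for some $1\le i\le g$, and the right side of the lemma corresponds to $i=g$. With
$$\phi_i(\theta)=\mu\big(V\subset[1,g+1),\ i+\theta\in V\big),$$
we must show that $\phi_i(\theta)\ge\phi_g(\theta)$. At $\theta=0$ this follows from (5), applied to the rotated set $K$ with the point $i$ added.

Let $[u,v+\eta)$ be the convex hull of $V$ in $[1,g+1)$. Separating the cases $v=i$ and $v>i$ gives
$$\phi_i(\theta)=\sum_{d<i}\int_\theta^1f_d+\psi_i(\theta),$$
where $\psi_i$ is the contribution of $v>i$, and $\psi_g=0$.

We claim that $\psi_i(\theta)\ge(1-\theta)\psi_i(0)$. Condition on a hull with $u\le i<v$, and on the path being $z\ge0$ above the level at time $i$. There are then $z+v-i$ uniform jumps in $(i,v+\eta)$. The expected number of them in $(i,i+\theta]$ is
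$$\theta\,\frac{z+v-i}{v-i+\eta}\le\theta(z+1).$$
The event $i+\theta\notin V$ requires at least $z+1$ such jumps, so Markov's inequality proves the claim.

For $d<g$ we have $d\le m-2$, hence $\int_\theta^1f_d\le(1-\theta)\int_0^1f_d$. Therefore
$$\phi_i(\theta)-\phi_g(\theta)=\psi_i(\theta)-\sum_{d=i}^{g-1}\int_\theta^1f_d\ \ge\ (1-\theta)\big(\phi_i(0)-\phi_g(0)\big)\ \ge\ 0.\qquad∎$$

### A.3 Reduction to pairs

From now on $Y$ has size $n\ge2$, and $x\ge1$ is a fixed integer. Let $J_y=\{j\in\{0,\dots,n-1\}:Y(j)\ge y\}$. For $G\subset\{0,\dots,n-1\}$ and $0\le u\le v\le n-1$, put
$$\Lambda(G)=\sum_{y>x}\mathbb P(\emptyset\ne J_y\subset G),\qquad w(u,v)=\sum_{y>x}\mathbb P(\min J_y=u,\ \max J_y=v).$$
If $G$ is the complement of $K$, then
$$\mathbb E\big(\max_{j\in K}Y(j)-x\big)_+=\mathbb E\big(\max_{0\le j<n}Y(j)-x\big)_+-\Lambda(G).\tag{7}$$
If $G$ is an interval of integers, then $\Lambda(G)$ is the sum of $w(u,v)$ over all $u\le v$ in $G$.

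**Lemma 8 (Pair bound).** *Let $G=\{j_1<\dots<j_g\}$. For each $a\le b$, choose any integer interval $[u_{ab},v_{ab}]\subset[j_a,j_b]$ with $v_{ab}-u_{ab}=b-a$. Then*
$$\Lambda(G)\le\sum_{a\le b}w(u_{ab},v_{ab}).$$

**Proof of Lemma 8.**

**Step 1: an inner bridge.** Paths that never reach $x$ contribute nothing. On the other paths, let $\sigma=\sup\{t\le n:Y(t)\ge x\}$. Almost surely this is a jump time, and $Y(\sigma-)=x+\theta$ with $\theta=\{\sigma\}\in(0,1)$.

Let $\rho\le\sigma$ be the first time at which $Y(\rho-)=x+\theta$. Then $\rho=o+\theta$ and $\sigma=o+m+\theta$ for integers $o,m\ge0$, and there are exactly $m$ jumps in $(\rho,\sigma)$. Outside this interval $Y<x+1$. Hence $J_y\subset\{o+1,\dots,o+m\}$ for all $y>x$, and we may assume $m\ge1$.

Moving these $m$ jumps within $(\rho,\sigma)$ changes neither $\rho$ nor $\sigma$. More precisely, fix the label of the sample point at $\sigma$ and the labels of the $m$ interior points. The event that these labels are correct is the intersection of two conditions: that the $m$ points lie in $(\sigma-m,\sigma)$, and a condition on the other points alone.

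So, given $(o,m,\theta)$, the interior jumps are independent and uniform. On $[\theta,m+\theta)$, the process $Y(o+\cdot)$ has the law of $x+\theta+Y'(\cdot)-Y'(\theta)$, where $Y'$ is a bridge of size $m$. The integer levels $y>x$ of $Y$ correspond to the integer levels of $Y'$ above $Y'(\theta)$. Under this conditioning, we therefore work with the measure $\mu$ of size $m$, restricted to $\{\theta\notin V\}$.

**Step 2: comparison.** By (6), the conditional contribution to $w(o+u,o+v)$, for $1\le u\le v\le m$, is
$$\omega(u,v)=\int_0^1f_{v-u}\quad\text{if }v<m,\qquad\qquad\omega(u,m)=\int_0^\theta f_{m-u}.$$

Let $G'=(G-o)\cap\{1,\dots,m\}$, and let $K'$ be its complement in $\{1,\dots,m\}$. The conditional contribution to $\Lambda(G)$ is $\mu(V\cap K'=\emptyset,\ \theta\notin V)$. We bound it in two cases.

- If $m\in K'$, the condition $\theta\notin V$ is automatic. By (5), the contribution is at most that of the interval $I=\{1,\dots,|G'|\}$.
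- If $m\notin K'$, then by Lemma 7 it is at most that of $I=\{m-|G'|+1,\dots,m\}$.

In both cases $I$ contains $m$ exactly when $G'$ does, and the bound is the sum of $\omega(u,v)$ over $u\le v$ in $I$.

Match $I$ with $G'$ in increasing order. If $(u,v)$ is matched with $(j_a-o,j_b-o)$, then $v-u=v_{ab}-u_{ab}$. Moreover, $v_{ab}-o=m$ forces $j_b-o=m$, and hence $v=m$. It follows that
$$\omega(u,v)\le\omega(u_{ab}-o,v_{ab}-o).$$
The unmatched pairs $(a,b)$ add nonnegative terms to the right side of the lemma. Taking expectations finishes the proof. ∎

### A.4 A common centre

For $0\le u\le v\le n-2$, let $\Delta(u,v)=w(u+1,v+1)-w(u,v)$.

**Lemma 9 (Sliding).** *There is an integer $\gamma$ with $\lceil n/2\rceil-1\le\gamma\le n-2$ such that $\Delta(u,v)\ge0$ when $v<\gamma$, and $\Delta(u,v)\le0$ when $u>\gamma$.*

**Proof of Lemma 9.**

**Step 1: a formula for $\Delta$.** Before conditioning on $N(n)=n$, the depth $Z_j=y-j+N(j)$ is a random walk with kernel $\Pi(z,z')=\pi_{z'-z+1}(1)$, which is zero for $z'<z-1$. Let $H_u(z)$ be the probability that it first hits $0$ at time $u$, starting from $z\ge1$. By (3), $H_u(z)>0$ exactly when $z\le u$, and for $u\ge1$,
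$$H_u(z+1)=\frac{z+1}{z}\Big(1-\frac zu\Big)_+H_u(z).$$
Consequently,
$$H_u(z')H_{u'}(z)\le H_u(z)H_{u'}(z')\qquad\text{for }u\le u',\ z\le z'.\tag{8}$$

For the walk started from $0$ at time $u$, let
$$c(z)=\mathbb P\big(Z_v\le0,\ Z_j>0\text{ for }v<j\le n-1,\ Z_{n-1}=z\big).$$
This is positive for every $z\ge1$. The Markov property gives
$$\pi_n(n)\,w(u,v)=\sum_{z\ge1,\ z'>x}c(z)\Pi(z,z')H_u(z'),$$
$$\pi_n(n)\,w(u+1,v+1)=\sum_{z>x}c(z)H_{u+1}(z)=\sum_{z>x,\ z'\ge1}c(z)\Pi(z,z')H_u(z').$$
The walk descends by at most one per step. Hence $\pi_n(n)\Delta(u,v)=\mathcal A-\mathcal B$, where
$$\mathcal A=e^{-1}c(x+1)H_u(x),\qquad \mathcal B=\sum_{1\le z\le x<z'}c(z)\Pi(z,z')H_u(z').$$

**Step 2: monotonicity of the sign.** Take a second pair $(u',v')$ with $u'>v$, and mark its quantities with primes. We show that
$$\Delta(u',v')\ge0\quad\Longrightarrow\quad\Delta(u,v)\ge0.\tag{9}$$

For nonnegative functions on $\mathbb Z$, write $f\succeq f'$ if $f(z)f'(z')\le f(z')f'(z)$ whenever $z<z'$. Two operations preserve this relation.

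- The first is $(f,f')\mapsto(f\Pi,f'\Pi)$. The Poisson weights are log-concave, so all $2\times2$ minors of $\Pi$ are nonnegative, and the Cauchy–Binet formula applies (Karlin, 1968).
- The second multiplies $f$ by $\mathbf 1_{z>0}$, and $f'$ by one of $1$, $\mathbf 1_{z>0}$ or $\mathbf 1_{z\le0}$. This is immediate from the definition.

At time $u'$, the restricted law defining $c$ is supported on $\{z>0\}$, while that defining $c'$ is the unit mass at $0$. They are therefore ordered. Running both until time $n-1$ uses only the two operations above, so $c\succeq c'$.

Combining this with (8), term by term, gives $\mathcal B\mathcal A'\le\mathcal A\mathcal B'$. This proves (9) when $\mathcal A'>0$. If $\mathcal A'=0$, then $u<u'<x$, so $\mathcal B=0$ and (9) holds again.

Let $\gamma$ be the largest $u'$ such that $\Delta(u',v')\ge0$ for some $v'$. It exists because $\Delta(0,0)=0$. Its definition and (9) give both sign conditions.

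**Step 3: location of $\gamma$.** We use the left–right symmetry of ancestral lines, familiar from the coding of trees by walks (Le Gall and Le Jan, 1998). Let
$$\chi_t(z)=\mathbb P(Z_1,\dots,Z_t>0,\ Z_t=z\mid Z_0=0),\qquad\chi_0=\mathbf 1_{\{0\}}.$$

Decompose such a path at the last time $s\in\{1,\dots,t\}$ at which it attains $R=\min_{1\le j\le t}Z_j$. Write its first step as $R+L-1$, with $L\ge1$. This step has probability $e^{-1}/(R+L)!$. The next $s-1$ steps, with one step $-1$ appended, form a first passage downwards by $L$. They therefore have probability $eH_s(L)$. Thus
$$\chi_t(z)=\sum_{s=1}^t\ \sum_{R,L\ge1}\frac{H_s(L)}{(R+L)!}\,\chi_{t-s}(z-R).$$

Successive first passage times are independent and add up. Iterating gives, for $t\ge1$,
$$\chi_t(z)=\sum_{z'\ge1}\kappa(z,z')H_t(z'),\qquad\kappa(z,z')=\sum\prod_i\frac1{(R_i+L_i)!}.$$
The last sum is over finite sequences of pairs of positive integers with $\sum R_i=z$ and $\sum L_i=z'$. In particular $\kappa$ is symmetric.

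Now $\pi_n(n)w(u,u)=\sum_{z>x}H_u(z)\chi_{n-u}(z)$. For $1\le u\le n-u$, symmetry cancels the terms with $z,z'>x$, leaving
$$\pi_n(n)\big[w(n-u,n-u)-w(u,u)\big]=\sum_{z>x\ge z'\ge1}\kappa(z,z')\big[H_{n-u}(z)H_u(z')-H_u(z)H_{n-u}(z')\big].$$
This is nonnegative by (8).

For $n\ge3$, take $u=\lceil n/2\rceil-1$, which is less than $n-u$. Then some $u'\in\{u,\dots,n-u-1\}$ has $\Delta(u',u')\ge0$, so $\gamma\ge u$. For $n=2$ the bound is trivial. ∎

### A.5 Proof of Theorems 2 and 3

The case $n=1$ is trivial. By (1), it suffices to compare the quantities $\mathbb E(\max_{j\in K}Y(j)-x)_+$ for integer $x$. Let $k=|K|$.

**Case $x\le0$.** Take $K^*=\{0,\dots,k-1\}$, so that $\max_{K^*}Y\ge0$. By Theorem 1,
$$\mathbb E(\max_{K^*}Y-x)_+=\mathbb E\max_{K^*}Y-x\le\mathbb E\max_KY-x\le\mathbb E(\max_KY-x)_+.$$

**Case $x\ge1$.** Let $G=\{j_1<\dots<j_g\}$ be the complement of $K$, and let $\nu$ be the number of its elements that are at most $\gamma$. Put $j_a^*=\gamma-\nu+a$. These points form an interval $G^*$. They satisfy $j_a\le j_a^*\le\gamma$ for $a\le\nu$, and $\gamma<j_a^*\le j_a$ for $a>\nu$.

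We choose the intervals of Lemma 8 as follows.

- If $a\le\nu<b$, take $[j_a^*,j_b^*]$, which is contained in $[j_a,j_b]$.
- If $b\le\nu$, take $[j_b-(b-a),j_b]$. Sliding it right to $[j_a^*,j_b^*]$ does not decrease $w$, by Lemma 9.
- If $a>\nu$, take $[j_a,j_a+(b-a)]$. Sliding it left to $[j_a^*,j_b^*]$ does not decrease $w$, again by Lemma 9.

Hence
$$\Lambda(G)\le\sum_{a\le b}w(j_a^*,j_b^*)=\Lambda(G^*).$$
The complement $K^*$ of $G^*$ has $k$ elements and indexes a tail window. With (7), this proves Theorem 2.

Under the hypothesis of Theorem 3, every element of $K$ is at most $\lceil n/2\rceil-1\le\gamma$. The construction then gives $K^*=\{0,\dots,k-1\}$ for every $x$. On a finite range of integers, a nondecreasing convex function is a constant plus a nonnegative combination of the functions $(\cdot-x)_+$. Theorem 3 follows. ∎
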